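\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\N}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand*{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dH}{d_{\mathrm{H}}}

\title[Stability of the Thinning Lemma]{Stability of the Thinning Lemma without Convexity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

ABSTRACT. We prove stability estimates for Yu's Thinning Lemma that hold for every law on $\N^d$ with finite relative entropy with respect to a Poisson measure. For $a\in(0,1)$, the deficit of $a$--thinning is at least $a(1-a)/(1+a)$ times the squared Hellinger distance to the Poisson family. As this distance tends to zero, the factor improves to the optimal value $a(1-a)$, uniformly in the mean and the dimension. Both bounds come from a decomposition into nearly Poisson laws, whose two constants are optimal for every $a$. Under a bound on the Laplace transform we also obtain stability in relative entropy. Finally, we show that a recent estimate for ultra log-concave densities fails as stated, and we prove it with an additional factor $1/10$.

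\section{Introduction}

\subsection{Thinning}

Let $\N=\{0,1,\dots\}$ and $d\ge1$. We think of a random vector $X$ in $\N^d$ as counting particles of $d$ types.

\medskip

\textbf{Definition}: For $a\in[0,1]$, the $a$--\emph{thinning} $T_a(X)$ is the vector of counts that remains when each particle is kept with probability $a$, independently of everything else.

\medskip

For $\lambda\in[0,\infty)^d$, let $\pi_\lambda$ be the product of the Poisson measures with means $\lambda_1,\dots,\lambda_d$, so that $T_a(\pi_\lambda)=\pi_{a\lambda}$. We write $H(\mu|\nu)=\sum\mu\log(\mu/\nu)$ for the relative entropy, and we identify random variables with their laws in such expressions. We say that $X$ has \emph{finite relative entropy} if $H(X|\pi_T)<\infty$ for some, and hence every, $T\in(0,\infty)^d$.

\begin{theorem}[Thinning Lemma, Yu \cite{Y}]
\label{thm:Yu}
For $X$ with values in $\N$, $T>0$ and $a\in(0,1)$,
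\[
H(T_a(X)|\pi_{aT})\le aH(X|\pi_T).
\]
\end{theorem}

The same holds on $\N^d$; see Lemma \ref{lem:convex}. For $X$ of finite relative entropy we study the deficit
\[
\delta_a(X):=aH(X|\pi_T)-H(T_a(X)|\pi_{aT})=a\cD(X)-\cD(T_a(X)),
\]
where $\cD(X):=H(X|\pi_{\E X})$. The second expression follows from \eqref{eq:pyth} below, and shows that the deficit does not depend on $T$.

\subsection{Stability Estimates}

The deficit vanishes on Poisson laws, and one would like to bound it from below for all other laws. Kavvadias \cite{K} took up this question for $d=1$, following the work of Aryan, L\'opez-Rivera and Shenfeld \cite{ARS} on Wu's modified log-Sobolev inequality \cite{W}. He assumes that the density $f$ of $X$ with respect to $\pi_T$ is positive and \textbf{ultra log-concave}, meaning that $kf(k)^2\ge(k+1)f(k+1)f(k-1)$ for all $k\ge1$. With $m=\E X$ and $\phi(x)=x\log x-x+1$, the estimate stated in \cite[Theorem 1.2]{K} is
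\begin{equation}
\label{eq:K}
\delta_a(X)\ge a(1-a)\,\Theta(X),\qquad
\Theta(X):=\frac{m^2}{2}\,\phi\bigg(\Big(1+\frac{mf(0)}{Tf(1)}\Big)^{-1}\bigg).
\end{equation}
The hypothesis is restrictive: it excludes the Poisson laws themselves. Moreover, \eqref{eq:K} needs a smaller constant, as we show in Proposition \ref{prop:counter}.

For the Gaussian log-Sobolev inequality, stability is known without convexity. Dolbeault, Esteban, Figalli, Frank and Loss \cite{DEFFL} bound the deficit from below by a squared distance of Hellinger type, with a dimension-free constant. Eldan, Lehec and Shenfeld \cite{ELS} show that Gaussian mixtures obstruct stronger forms of stability, and that a small deficit forces closeness to a mixture in transport distance. On product spaces, Austin \cite{A} writes a measure of small dual total correlation as a mixture with small mutual information, whose components are close to products in transport distance. Our use of mixtures is taken from \cite{ELS}, and the form of Theorem \ref{thm:mixture} is modelled on \cite[Theorem A]{A}.

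\subsection{Results}

The Hellinger distance and the R\'enyi divergence of order $\alpha\in(0,1)$ are defined by
\[
\dH^2(\mu,\nu):=\sum(\sqrt\mu-\sqrt\nu)^2,\qquad
R_\alpha(\mu|\nu):=\frac1{\alpha-1}\log\sum\mu^\alpha\nu^{1-\alpha}.
\]
Our first theorem bounds the distance to the equality cases, with no assumption on the shape or the support of the law.

\begin{theorem}
\label{thm:stability}
Let $a\in(0,1)$ and let $X$ be a random vector in $\N^d$ with finite relative entropy. Put $\varepsilon:=\inf_\lambda\dH(X,\pi_\lambda)$.
\begin{enumerate}
\item For every $\alpha\in(0,1)$, with $\kappa=\alpha/(1-\alpha)$,
\begin{equation}
\label{eq:renyi}
\delta_a(X)\ge\frac{a(1-a)}{1+a\kappa}\,\inf_\lambda R_\alpha(X|\pi_\lambda).
\end{equation}
In particular, $\delta_a(X)\ge\frac{a(1-a)}{1+a}\,\varepsilon^2$.
\item There is an absolute constant $C$ such that, if $0<\varepsilon<1$,
\begin{equation}
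\label{eq:local}
\delta_a(X)\ge a(1-a)\bigg(1-\frac{C}{\sqrt{\log(1/\varepsilon)}}\bigg)\varepsilon^2 .
\end{equation}
\end{enumerate}
For every $a$, and already for $d=1$, the factor $a(1-a)$ in \eqref{eq:local} is optimal, and the best constant in \eqref{eq:renyi} is at most $a(1-a)/\max\{1,a\kappa\}$.
\end{theorem}

Thus the constant in \eqref{eq:renyi} is within a factor $2$ of the best one, whose exact value we do not determine. Nothing similar holds for $\alpha=1$, because $\cD(X)$ can be arbitrarily large while $\delta_a(X)\le\log2$ (Lemma \ref{lem:examples}). To obtain a general statement in relative entropy, one has to let the Poisson parameter be random. We write $\cI(\cdot\,;\cdot)$ for mutual information and $\mu_W$ for the conditional law of $X$ given a random variable $W$.

\begin{theorem}
\label{thm:mixture}
Let $a\in(0,1)$ and let $X$ be a random vector in $\N^d$ with finite relative entropy. Then $X$ can be coupled with a random vector $\Lambda$ in $[0,\infty)^d$ so that
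\begin{equation}
\label{eq:mixture}
\cI(\Lambda;X)\le\frac{\delta_a(X)}{1-a}
\qquad\text{and}\qquad
\E H(\mu_\Lambda|\pi_\Lambda)\le\frac{\delta_a(X)}{a(1-a)}.
\end{equation}
For every $a$, and already for $d=1$, neither constant can be decreased, even if the other is replaced by an arbitrary finite number. Conversely, every coupling satisfies
\begin{equation}
\label{eq:converse}
\delta_a(X)\le(1-a)\,\cI(\Lambda;X)+a\E H(\mu_\Lambda|\pi_\Lambda).
\end{equation}
\end{theorem}

The infimum of the right-hand side of \eqref{eq:converse} therefore lies between $\delta_a(X)$ and $\frac{2-a}{1-a}\delta_a(X)$. For $a\le1/2$, this identifies the deficit up to a factor $3$.

For a probability measure $Q$ on $[0,\infty)^d$, let $\pi_Q:=\int\pi_\lambda\,Q(\dd\lambda)$. By convexity of the relative entropy, the second bound in \eqref{eq:mixture} gives
\begin{equation}
\label{eq:cox}
\delta_a(X)\ge a(1-a)\inf_QH(X|\pi_Q).
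\end{equation}
We shall see that this constant is optimal as well.

A single Poisson measure suffices when the Laplace transform of $X$ is controlled.

\begin{theorem}
\label{thm:laplace}
Let $X$ be a random vector in $\N^d$ with finite mean $m$. Suppose that for some $K\ge1$,
\begin{equation}
\label{eq:laplace}
\log\E e^{\langle\theta,X\rangle}\le\frac1K\sum_{j=1}^dm_j\big(e^{K\theta_j}-1\big),\qquad\forall\theta\in\R^d .
\end{equation}
Then, for all $a\in(0,1)$,
\[
\delta_a(X)\ge\frac{a(1-a)}{1+(K-1)a}\,\cD(X),
\quad\text{that is,}\quad
\cD(T_a(X))\le\frac{Ka^2}{1+(K-1)a}\,\cD(X).
\]
For $K=1$ the constant is optimal.
\end{theorem}

\begin{remark}
\label{rem:laplace}
Condition \eqref{eq:laplace} is a Poisson version of the entropic independence of Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}. It is preserved by independent sums. It holds whenever $X_1+\dots+X_d\le K$, since then $e^{\langle\theta,X\rangle}\le1+\sum_j\frac{X_j}{K}(e^{K\theta_j}-1)$ by convexity. It holds with $K=1$ when the generating function of $X$ is finite and log-concave on $(0,\infty)^d$, by the tangent plane inequality at $(1,\dots,1)$. Chen and Wang \cite[Theorem 1.4]{CW} prove it with $K=1$ for their ultra log-concave measures on $\N^d$.
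\end{remark}

In the setting of \eqref{eq:K}, we obtain the following.

\begin{corollary}
\label{cor:ULC}
Let $d=1$ and let $X$ have mean $m$ and a positive ultra log-concave density with respect to $\pi_T$. Then, for all $a\in(0,1)$,
\[
\frac{\delta_a(X)}{a(1-a)}\ \ge\ \cD(X)\ \ge\ \frac1{20}\Big(\frac m{m+1}\Big)^2\ \ge\ \frac{\Theta(X)}{10}.
\]
\end{corollary}

Theorem \ref{thm:laplace} also gives a bound of order $n^{-2}$ in the Law of Thin Numbers, for summands with finite Fisher information that satisfy \eqref{eq:laplace}; see Corollary \ref{cor:rate}.

\subsection{Organization}

Section \ref{s:prelim} collects entropy identities and the facts we need about the Poisson--F\"ollmer process. In Subsection \ref{ss:mixture} we prove the inequalities of Theorem \ref{thm:mixture}, and in Subsection \ref{ss:stability} those of Theorem \ref{thm:stability}. Subsection \ref{ss:laplace} treats Theorem \ref{thm:laplace} and the Law of Thin Numbers, and Subsection \ref{ss:ULC} treats ultra log-concave densities. All the optimality assertions are proved in Subsection \ref{ss:optimal}. Two auxiliary estimates are left to the Appendix.

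\section{Preliminaries}
\label{s:prelim}

\subsection{Entropy Identities}

We use the chain rule, the data processing inequality and the joint weak lower semicontinuity of relative entropy. We also use the variational inequality
\begin{equation}
\label{eq:DV}
H(\nu|\mu)\ge\int g\,\dd\nu-\log\int e^g\,\dd\mu .
\end{equation}
By \eqref{eq:DV}, a random vector $X$ with finite relative entropy has a finite mean $m$. Its Shannon entropy is then finite, so $\cI(W;X)<\infty$ for every $W$. Since $\log(\pi_m/\pi_\lambda)$ is affine,
\begin{equation}
\label{eq:pyth}
H(X|\pi_\lambda)=\cD(X)+H(\pi_m|\pi_\lambda),\qquad
H(\pi_m|\pi_\lambda)=\sum_j\lambda_j\,\phi(m_j/\lambda_j).
\end{equation}
A term with $\lambda_j=0$ is read as $0$ if $m_j=0$ and as $\infty$ otherwise. In particular, $H(\pi_{sm}|\pi_{s\lambda})=sH(\pi_m|\pi_\lambda)$ for $s>0$.

Let $\cL(Z|U)$ denote the conditional law of a discrete random variable $Z$ given $U$. For every probability measure $\rho_U$ depending only on $U$,
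\begin{equation}
\label{eq:cond}
\E H\big(\cL(Z|U,V)\big|\rho_U\big)=\E H\big(\cL(Z|U)\big|\rho_U\big)+\cI(Z;V|U).
\end{equation}
Combining \eqref{eq:pyth} and \eqref{eq:cond}, we get for every $W$
\begin{equation}
\label{eq:split}
\cD(X)+\cI(W;X)=\E\cD(\mu_W)+\E H\big(\pi_{\E[X|W]}\big|\pi_m\big),
\end{equation}
and all four terms are finite.

For $\alpha\in(0,1)$ and $\kappa=\alpha/(1-\alpha)$, Jensen's inequality gives the known formula (see \cite{EH})
\begin{equation}
\label{eq:varR}
R_\alpha(\mu|\rho)=\min_\nu\big\{\kappa H(\nu|\mu)+H(\nu|\rho)\big\}.
\end{equation}
When the value is finite, the minimum is attained at $\nu\propto\mu^\alpha\rho^{1-\alpha}$. Taking $\nu=\mu$ shows that $R_\alpha\le H$. Writing $|\cdot|$ for the Euclidean norm and taking square roots coordinatewise, we also have
\begin{equation}
\label{eq:hell}
\dH^2=2\big(1-e^{-R_{1/2}/2}\big)\le R_{1/2},\qquad
R_{1/2}(\pi_\lambda|\pi_{\lambda'})=\big|\sqrt\lambda-\sqrt{\lambda'}\big|^2 .
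\end{equation}
Finally, by Taylor's formula,
\begin{equation}
\label{eq:phi}
\frac{\phi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,\dd t\quad\text{is decreasing on }[0,\infty).
\end{equation}
In particular, $\phi(x)\le(x-1)^2$.

\subsection{The Poisson--F\"ollmer Process}

Let $X$ have law $\mu$, mean $m$ and finite relative entropy. Attach independent uniform labels in $(0,1]$ to its particles. For a Borel set $A$, let $N(A)\in\N^d$ count the particles with label in $A$. If $A$ has Lebesgue measure $s$, then $N(A)$ has the law of $T_s(X)$. Up to a rescaling of time, $s\mapsto N((0,s])$ is the Poisson--F\"ollmer process of Klartag and Lehec \cite{KL}; see also \cite{CW}. We use only the description by labels. Put
\[
h(s):=\cD(T_s(X)),\qquad s\in[0,1].
\]
Then $h(0)=0$, and $h(s)\le h(1)<\infty$ by data processing.

Let $A$ and $B$ be disjoint, with measures $s$ and $t$. The law of $(N(A),N(B))$ and the measure $\pi_{sm}\otimes\pi_{tm}$ have the same binomial conditional distribution given the sum. Their relative entropy is therefore $h(s+t)$, and the chain rule gives
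\begin{equation}
\label{eq:incr}
h(s+t)-h(s)=\E H\big(\cL(N(B)|N(A))\big|\pi_{tm}\big).
\end{equation}
The conditional law in \eqref{eq:incr} is unchanged if we condition on the counts in all cells of a finite partition of $A$. Indeed, given $N(A)$ and $N(B)$, these counts are multinomial with parameters that do not involve $N(B)$.

\subsection{Properties of the Entropy along the Process}

For $d=1$, versions of the next two lemmas appear in \cite[Section III]{Y} and \cite[Section 3]{K}. We give proofs that cover every dimension and every support.

\begin{lemma}
\label{lem:convex}
The function $h$ is nondecreasing and convex, so that $h(s)\le sh(1)$. Moreover, $h(s)/s\to0$ as $s\to0^+$.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:incr} is nonnegative. By \eqref{eq:cond}, it does not decrease when $A$ is enlarged. Hence $h$ is nondecreasing and midpoint convex, and being bounded it is convex.

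Let $Z=T_s(X)$ and
\[
L:=\E H(\pi_X|\pi_m)=\sum_{j:\,m_j>0}\E\big[X_j\log(X_j/m_j)\big].
\]
This is finite by \eqref{eq:split} with $W=X$. The Bernoulli law with parameter $s$ has $\cD=\phi(1-s)\le s^2$. By data processing, $\cD(\cL(Z|X))\le s^2\sum_jX_j$. Applying \eqref{eq:split} to $Z$, with $W=X$, we obtain
\[
h(s)\le s^2\sum_jm_j+sL-\cI(X;Z).
\]
Let $e_j$ be the $j$-th unit vector. Then
\[
\cI(X;Z)\ge\sum_{j:\,m_j>0}\p(Z=e_j)\,H\big(\cL(X|Z=e_j)\big|\mu\big),
\]
and $\p(X=x,Z=e_j)=\mu(x)\,x_j\,s(1-s)^{x_1+\dots+x_d-1}$. As $s\to0^+$, we have $\p(Z=e_j)/s\to m_j$, and $\cL(X|Z=e_j)$ converges to the law $x_j\mu(x)/m_j$. Lower semicontinuity gives $\liminf\cI(X;Z)/s\ge L$, which proves the last assertion.
\end{proof}

\begin{lemma}
\label{lem:remainder}
Let $A$ and $B$ be disjoint, with measures $s\ge0$ and $t>0$, and let $h'_+$ be the right derivative of $h$. Then
\[
\E\cD\big(\cL(N(B)|N(A))\big)=h(s+t)-h(s)-t\,h'_+(s).
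\]
\end{lemma}

\begin{proof}
Let $\nu$ be the conditional law of $X-N(A)$ given $N(A)$, and let $b$ be its mean. The conditional law of $N(B)$ is $T_{t/(1-s)}(\nu)$. By \eqref{eq:incr} and \eqref{eq:pyth}, for $0<t\le1-s$,
\[
h(s+t)-h(s)=\E\cD\big(T_{t/(1-s)}(\nu)\big)+t\,\E H\big(\pi_{b/(1-s)}\big|\pi_m\big).
\]
The choice $t=1-s$ shows that $\E\cD(\nu)<\infty$. By Lemma \ref{lem:convex} applied to $\nu$, the ratio $\cD(T_u(\nu))/u$ is at most $\cD(\nu)$ and tends to $0$ as $u\to0^+$. By dominated convergence, the first term on the right is $o(t)$. The coefficient of $t$ in the second term is therefore $h'_+(s)$.
\end{proof}

\section{Results}

Throughout this section $a\in(0,1)$, and we set
\[
\Gamma:=\frac{\delta_a(X)}{a(1-a)}.
\]
In this notation, \eqref{eq:mixture} reads $\cI(\Lambda;X)\le a\Gamma$ and $\E H(\mu_\Lambda|\pi_\Lambda)\le\Gamma$.

\subsection{Thinning Lemma and Poisson Mixtures}
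\label{ss:mixture}

We cut the process into $n$ increments and run one sweep of a Gibbs sampler over them, in which each increment is resampled with probability $a$ and erased otherwise. The parameter $\Lambda$ is computed from the output of the sweep. The erasures are what make the resulting sum of mutual informations telescope to the deficit of $a$--thinning.

\begin{proof}[Proof of \eqref{eq:mixture}]
Fix $n\ge1$ and let $Y_i:=N\big((\frac{i-1}n,\frac in]\big)$, so that $X=Y_1+\dots+Y_n$. We write $Y=(Y_1,\dots,Y_n)$, $Y_{>i}=(Y_{i+1},\dots,Y_n)$, and so on. Let $B_1,\dots,B_n$ be independent Bernoulli variables with parameter $a$, independent of $Y$. Put $J_0:=0$ and $J_i:=B_1+\dots+B_i$. Define $Z_i:=Y_i$ if $B_i=1$ and $Z_i:=*$ otherwise, where $*$ is an extra symbol. Finally, set
\[
h_k:=h(k/n),\qquad\Delta_k:=h_{k+1}-h_k\quad(0\le k<n),\qquad\Delta_{-1}:=0 .
\]

\emph{Step 1: two telescoping sums.} Consider
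\[
\Gamma_n:=\sum_{i=1}^n\cI(Y_i;Y_{>i}|Z_{<i}),\qquad
E_n:=\sum_{i=1}^n\E\cD\big(\cL(Y_i|Z_{<i})\big).
\]
We claim that
\begin{equation}
\label{eq:step1}
\Gamma_n\le\Gamma,\qquad E_n\le\frac{h(1)}{a(1-a)(n+1)} .
\end{equation}
Given $B_{<i}$, the vector $Z_{<i}$ reveals $J_{i-1}$ increments, and $(Z_{<i},Y_{>i})$ reveals $J_{i-1}+n-i$ increments. By \eqref{eq:cond} and \eqref{eq:incr},
\[
\cI(Y_i;Y_{>i}|Z_{<i})=\E\Delta_{J_{i-1}+n-i}-\E\Delta_{J_{i-1}}.
\]
Averaging over $B_i$ gives
\begin{align*}
(1-a)\E\Delta_{J_{i-1}+n-i}&=\E h_{J_{i-1}+n-(i-1)}-\E h_{J_i+n-i},\\
a\E\Delta_{J_{i-1}}&=\E h_{J_i}-\E h_{J_{i-1}}.
\end{align*}
We sum over $i$ and apply Jensen's inequality to the convex function $h$:
\[
\Gamma_n=\frac{h(1)-\E h_{J_n}}{1-a}-\frac{\E h_{J_n}}a
=\frac{ah(1)-\E h(J_n/n)}{a(1-a)}\le\Gamma .
\]

For the second bound, note that $h'_+(k/n)/n\ge\Delta_{k-1}$ for $0\le k<n$. Hence Lemma \ref{lem:remainder} gives
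\[
\E\cD\big(\cL(Y_i|Z_{<i})\big)\le\E\big[\Delta_{J_{i-1}}-\Delta_{J_{i-1}-1}\big]
=\frac1a\E\big[\Delta_{J_i-1}-\Delta_{J_{i-1}-1}\big].
\]
Thus $E_n\le\frac1a\E\Delta_{J_n-1}$. The $\Delta_k$ are nonnegative and nondecreasing with sum $h(1)$, so $\Delta_{k-1}\le h(1)/(n-k+1)$. Since $n-J_n$ is binomial with parameters $n$ and $1-a$,
\[
\E\frac1{n-J_n+1}=\frac{1-a^{n+1}}{(1-a)(n+1)}.
\]
This proves \eqref{eq:step1}.

\emph{Step 2: the sweep.} Let $q_i(\cdot\,|z_{<i},y_{>i})$ be the conditional law of $Z_i$ given $Z_{<i}=z_{<i}$ and $Y_{>i}=y_{>i}$, chosen arbitrarily when this event is null. Couple $Y$ with $W=(W_1,\dots,W_n)$ by
\begin{equation}
\label{eq:sweep}
\p(Y=y,W=w)=\p(Y=y)\prod_{i=1}^nq_i(w_i|w_{<i},y_{>i}).
\end{equation}
This coupling has two properties.
\begin{itemize}
\item[(a)] For $1\le i\le n$, the vectors $W_{\ge i}$ and $Y_{\le i}$ are conditionally independent given $(W_{<i},Y_{>i})$.
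\item[(b)] For $0\le i\le n$, the pair $(W_{\le i},Y_{>i})$ has the same law as $(Z_{\le i},Y_{>i})$.
\end{itemize}
Property (a) holds because the factors $q_i,\dots,q_n$ in \eqref{eq:sweep} do not involve $y_{\le i}$, while the other factors do not involve $w_{\ge i}$. Property (b) is trivial for $i=0$. If it holds for $i-1$, then $(W_{<i},Y_{>i})$ has the law of $(Z_{<i},Y_{>i})$. The variables $W_i$ and $Z_i$ are obtained from these two pairs through the same kernel $q_i$, so (b) holds for $i$.

\emph{Step 3: the information in the sweep.} By the chain rule, (a) and (b),
\[
\cI(W;Y)=\sum_i\cI(W_i;Y|W_{<i})=\sum_i\cI(W_i;Y_{>i}|W_{<i})=\sum_i\cI(Z_i;Y_{>i}|Z_{<i}).
\]
The variable $B_i$ is a function of $Z_i$ and is independent of $(Y,Z_{<i})$. So the $i$-th term of the last sum equals $a\,\cI(Y_i;Y_{>i}|Z_{<i})$, and
\begin{equation}
\label{eq:info}
\cI(W;Y)=a\Gamma_n .
\end{equation}

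\emph{Step 4: the conditional laws.} Let $\ell_i:=\E[Y_i|W_{<i}]$. We apply the chain rule in the order $Y_n,\dots,Y_1$, then (a), and then \eqref{eq:cond}:
\begin{align*}
\E H\big(\cL(Y|W)\big|\pi_{\ell_1}\otimes\dots\otimes\pi_{\ell_n}\big)
&=\sum_i\E H\big(\cL(Y_i|W,Y_{>i})\big|\pi_{\ell_i}\big)\\
&=\sum_i\E H\big(\cL(Y_i|W_{<i},Y_{>i})\big|\pi_{\ell_i}\big)\\
&=\sum_i\Big(\cI(Y_i;Y_{>i}|W_{<i})+\E\cD\big(\cL(Y_i|W_{<i})\big)\Big).
\end{align*}
By (b) for the index $i-1$, the last sum equals $\Gamma_n+E_n$.

Put $\Lambda_n:=\ell_1+\dots+\ell_n$, which is a function of $W$. Summation maps $Y$ to $X$ and $\pi_{\ell_1}\otimes\dots\otimes\pi_{\ell_n}$ to $\pi_{\Lambda_n}$. Data processing, together with \eqref{eq:cond}, \eqref{eq:step1} and \eqref{eq:info}, now yields
\begin{equation}
\label{eq:approx}
\cI(\Lambda_n;X)\le a\Gamma,\qquad
\E H(\mu_{\Lambda_n}|\pi_{\Lambda_n})\le\E H(\mu_W|\pi_{\Lambda_n})\le\Gamma+E_n .
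\end{equation}

\emph{Step 5: the limit.} Let $P_n$ be the law of $(\Lambda_n,X)$ and $Q_n$ the law of $\Lambda_n$. Since $\Lambda_n$ has nonnegative coordinates and mean $m$, the sequence $(P_n)$ is tight. Along a subsequence it converges weakly to the law of a pair $(\Lambda,X)$. Let $Q$ be the law of $\Lambda$.

The leftmost terms of the two bounds in \eqref{eq:approx} are the relative entropies of $P_n$ with respect to $Q_n(\dd\lambda)\mu(x)$ and $Q_n(\dd\lambda)\pi_\lambda(x)$. These measures converge weakly to $Q(\dd\lambda)\mu(x)$ and $Q(\dd\lambda)\pi_\lambda(x)$, because $\lambda\mapsto\pi_\lambda$ is continuous in total variation. Since $E_n\to0$, lower semicontinuity gives \eqref{eq:mixture}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:converse}]
Perform the thinning independently of $(\Lambda,X)$, and put $M:=\E H(\pi_{\E[X|\Lambda]}|\pi_m)$. Applying \eqref{eq:split} to $X$ and to $T_a(X)$ gives
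\[
\cD(X)=\E\cD(\mu_\Lambda)+M-\cI(\Lambda;X),\qquad
\cD(T_a(X))\ge aM-\cI(\Lambda;T_a(X)).
\]
The claim follows, since $\cI(\Lambda;T_a(X))\le\cI(\Lambda;X)$ and $\cD(\mu_\Lambda)\le H(\mu_\Lambda|\pi_\Lambda)$.
\end{proof}

\subsection{Distance to the Poisson Family}
\label{ss:stability}

In this subsection $\Lambda$ is as in \eqref{eq:mixture}.

\begin{proof}[Proof of Theorem \ref{thm:stability}(1)]
Take $\nu=\mu_\Lambda$ and $\rho=\pi_\Lambda$ in \eqref{eq:varR}, and average. Since $\E H(\mu_\Lambda|\mu)=\cI(\Lambda;X)$, we get
\begin{equation}
\label{eq:average}
\E R_\alpha(\mu|\pi_\Lambda)\le(1+a\kappa)\Gamma .
\end{equation}
This implies \eqref{eq:renyi}. The Hellinger bound follows from the case $\alpha=1/2$ and \eqref{eq:hell}.
\end{proof}

To reach the optimal constant, we must show that the mutual information contributes only to lower order. We do this in two parts. Discarding the atypical values of $\Lambda$ moves $\mu$ by much less than $\sqrt\Gamma$. The remaining values are so close together that their mixture is Poisson up to a negligible error.

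\begin{proof}[Proof of Theorem \ref{thm:stability}(2)]
We show that, for an absolute constant $C$,
\begin{equation}
\label{eq:local2}
\varepsilon^2\le\Gamma\bigg(1+\frac C{\sqrt{\log(1/\Gamma)}}\bigg)\qquad\text{whenever }0<\Gamma<1.
\end{equation}
This suffices. Indeed, \eqref{eq:local} is trivial if $\Gamma\ge\varepsilon^2$. Otherwise $0<\Gamma<\varepsilon$, where positivity comes from part (1), and \eqref{eq:local} follows from \eqref{eq:local2}. Since $\varepsilon^2\le2\Gamma$ by part (1), we may assume that $\Gamma$ is smaller than a suitable absolute constant.

Consider the event
\[
G:=\big\{\dH^2(\mu,\pi_\Lambda)\le2\Gamma^{5/6}\big\}.
\]
By \eqref{eq:average} with $\alpha=1/2$ and Markov's inequality, $p:=\p(G^c)\le\Gamma^{1/6}$. Let $\nu$ and $Q$ be the conditional laws of $X$ and $\Lambda$ given $G$, and let $b$ be the mean of $Q$. We bound each term on the right of
\begin{equation}
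\label{eq:triangle}
\varepsilon\le\dH(\mu,\nu)+\dH(\nu,\pi_Q)+\dH(\pi_Q,\pi_b).
\end{equation}

The first term vanishes if $p=0$. Otherwise, let $g$ be the density of $\cL(X|G^c)$ with respect to $\mu$. Then $0\le g\le1/p$ and $\nu/\mu-1=\frac p{1-p}(1-g)$. By \eqref{eq:phi},
\[
(g-1)^2\le\Big(\frac{1-p}p\Big)^2\frac{\phi(g)}{\phi(1/p)}.
\]
Also $p\sum\mu\,\phi(g)\le\cI(1_G;X)\le\cI(\Lambda;X)\le\Gamma$. Since $p\,\phi(1/p)\ge\log(1/p)-1$, we get
\[
\dH^2(\mu,\nu)\le\sum\mu\Big(\frac\nu\mu-1\Big)^2\le\frac\Gamma{p\,\phi(1/p)}\le\frac\Gamma{\frac16\log(1/\Gamma)-1}.
\]

For the second term, note that $G$ is determined by $\Lambda$. Convexity gives
\[
\dH^2(\nu,\pi_Q)\le H(\nu|\pi_Q)\le\E\big[H(\mu_\Lambda|\pi_\Lambda)\,\big|\,G\big]\le\frac\Gamma{1-\Gamma^{1/6}}.
\]

For the third term, any two values $\lambda,\lambda'$ of $\Lambda$ on $G$ satisfy $\dH^2(\pi_\lambda,\pi_{\lambda'})\le8\Gamma^{5/6}$. As $\Gamma$ is small, \eqref{eq:hell} gives $|\sqrt\lambda-\sqrt{\lambda'}|\le4\Gamma^{5/12}\le1$. By Lemma \ref{lem:flat} in the Appendix, $\dH^2(\pi_Q,\pi_b)\le64C_0\Gamma^{5/4}$.

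Inserting the three bounds in \eqref{eq:triangle}, we find
\[
\frac\varepsilon{\sqrt\Gamma}\le\Big(\tfrac16\log\tfrac1\Gamma-1\Big)^{-1/2}+\big(1-\Gamma^{1/6}\big)^{-1/2}+8\sqrt{C_0}\,\Gamma^{1/8},
\]
and \eqref{eq:local2} follows.
\end{proof}

\subsection{Relative Entropy and the Law of Thin Numbers}
\label{ss:laplace}

\begin{proof}[Proof of the inequality in Theorem \ref{thm:laplace}]
By \eqref{eq:laplace}, all moments of $X$ are finite. Hence $\cD(X)\le-\E\log\pi_m(X)<\infty$. If $\nu$ has finite mean $b$, then \eqref{eq:DV} and \eqref{eq:laplace} give
\[
H(\nu|\mu)\ge\sup_{\theta\in\R^d}\Big\{\langle\theta,b\rangle-\frac1K\sum_jm_j\big(e^{K\theta_j}-1\big)\Big\}=\frac1KH(\pi_b|\pi_m).
\]
Take $\nu=\mu_\Lambda$, with $\Lambda$ as in \eqref{eq:mixture}, and average. This shows that for $W=\Lambda$ the last term of \eqref{eq:split} is at most $K\,\cI(\Lambda;X)$. Therefore
\[
\cD(X)\le\E\cD(\mu_\Lambda)+(K-1)\,\cI(\Lambda;X)\le\big(1+(K-1)a\big)\Gamma .\qedhere
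\]
\end{proof}

Now let $d=1$ and $T=\E X>0$, and let $f$ be the density of $X$ with respect to $\pi_T$. The Fisher information of $X$ is
\[
I(X|\pi_T):=T\sum_k\frac{(f(k+1)-f(k))^2}{f(k)}\,\pi_T(k),
\]
with $0/0=0$ and $c/0=\infty$ for $c>0$. Let $S_n$ be the sum of independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. The Bobkov--Ledoux inequality \cite{BL} and the subadditivity of Fisher information, in the form of \cite[Propositions 2 and 3]{KHJ}, give
\begin{equation}
\label{eq:KHJ}
\cD(S_n)\le I(S_n|\pi_{nT})\le I(X|\pi_T).
\end{equation}

\begin{corollary}
\label{cor:rate}
Let $d=1$ and $T=\E X\in(0,\infty)$, and assume \eqref{eq:laplace}. Then, for $n\ge2$,
\[
H\Big(\sum_{i=1}^nT_{1/n}(X^{(i)})\,\Big|\,\pi_T\Big)\le\frac K{n(n+K-1)}\,I(X|\pi_T).
\]
\end{corollary}

\begin{proof}
The sum has the law of $T_{1/n}(S_n)$, and $S_n$ satisfies \eqref{eq:laplace} with the same $K$. Apply Theorem \ref{thm:laplace} to $S_n$ with $a=1/n$, and then use \eqref{eq:KHJ}.
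\end{proof}

\begin{remark}
For every finite $K$, the factor above is smaller than the factor $1/n$ obtained for general laws in \cite[Subsection 3.3]{K}. For $K=1$ it equals $1/n^2$, a bound that follows from \cite{HJK1} when $f$ is log-concave.
\end{remark}

\subsection{Ultra Log-concave Densities}
\label{ss:ULC}

Let $d=1$ and let $f$ be positive. Put
\begin{equation}
\label{eq:t}
t_k:=\frac{(k+1)^2\mu(k+1)}{\mu(k)}=T\,\frac{(k+1)f(k+1)}{f(k)} .
\end{equation}
Ultra log-concavity of $f$ means that $(t_k)$ is nonincreasing. In that case $\mu(k)\le t_0^k/(k!)^2$, so the generating function $F(z)=\E z^X$ is entire.

\begin{proof}[Proof of Corollary \ref{cor:ULC}]
For $z>0$, the ratio $F'(z)/F(z)$ is the mean of the decreasing sequence $t_k/(k+1)$ under the law proportional to $\mu(k)z^k$. This law increases stochastically with $z$, so $\log F$ is concave. By Remark \ref{rem:laplace}, Theorem \ref{thm:laplace} applies with $K=1$ and gives the first inequality. The second is Lemma \ref{lem:moments} in the Appendix.

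For the third, note that $t_0\ge\E t_X=\E X^2\ge m^2$. Hence $u:=mf(0)/(Tf(1))=m/t_0\le1/m$. By \eqref{eq:phi},
\[
\Theta(X)\le\frac{m^2}2\Big(\frac u{1+u}\Big)^2\le\frac12\Big(\frac m{m+1}\Big)^2 .\qedhere
\]
\end{proof}

The factor $1/10$ in Corollary \ref{cor:ULC} is not optimized, but some loss is unavoidable.

\begin{proposition}
\label{prop:counter}
Let $X$ have the ultra log-concave density $f(k)=\pi_T(k)/\sum_j\pi_T(j)^2$ with respect to $\pi_T$. If $T$ is large enough, then \eqref{eq:K} fails for every $a\in(0,2/5]$.
\end{proposition}

\begin{proof}
Here $t_k=T^2$ for all $k$, so $\E X^2=T^2$. Lemma \ref{lem:moments} gives $\Var(X)\le m$. Thus $m^2\le T^2\le m^2+m$, and $m/T\to1$ as $T\to\infty$. Consequently
\[
\Theta(X)=\frac{m^2}2\,\phi\Big(\frac1{1+m/T^2}\Big)\longrightarrow\frac14 .
\]
The local limit theorem gives $\sum_k\pi_T(k)^r\sim r^{-1/2}(2\pi T)^{(1-r)/2}$ for $r=2,3$. By Jensen's inequality,
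\[
\frac{\delta_a(X)}a\le H(X|\pi_T)\le\log\E f(X)=\log\frac{\sum_k\pi_T(k)^3}{\big(\sum_k\pi_T(k)^2\big)^2}\longrightarrow\log\frac2{\sqrt3}<0.144 .
\]
On the other hand, $(1-a)/4\ge0.15$ for $a\le2/5$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:K} in \cite{K} quotes a pointwise bound from \cite{ARS}. That bound rests on the assertion, Lemma 3.6 in the arXiv version of \cite{ARS}, that the semigroup $P_tf(k)=\sum_jf(k+j)\pi_t(j)$ preserves ultra log-concavity. In the example above, $P_Tf(0)=1$, while $P_Tf(1)=m/T$ and $P_Tf(2)=1-m/T^2$ both tend to $1$. Hence the required inequality $P_Tf(1)^2\ge2P_Tf(0)P_Tf(2)$ fails for large $T$.
\end{remark}

\subsection{Optimality and Equality Cases}
\label{ss:optimal}

Two families of laws on $\N$ account for all the optimality assertions. The second is the Poisson counterpart of the Gaussian mixtures in \cite{ELS}.

\begin{lemma}
\label{lem:examples}
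Fix $a,\alpha\in(0,1)$ and let $\kappa=\alpha/(1-\alpha)$.
\begin{enumerate}
\item Let $\beta_p$ be the Bernoulli law with parameter $p$. As $p\to0^+$, each of
\[
\frac{\delta_a(\beta_p)}{a(1-a)},\quad\cD(\beta_p),\quad\inf_QH(\beta_p|\pi_Q),\quad\inf_\lambda R_\alpha(\beta_p|\pi_\lambda),\quad\inf_\lambda\dH^2(\beta_p,\pi_\lambda)
\]
is asymptotic to $p^2/2$.
\item Let $\sigma_L=\frac12(\pi_0+\pi_L)$. Then $\delta_a(\sigma_L)\le(1-a)\log2$, while
\[
\liminf_{L\to\infty}\,\inf_\lambda R_\alpha(\sigma_L|\pi_\lambda)\ge\kappa\log2,\qquad\lim_{L\to\infty}\cD(\sigma_L)=\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\cD(\beta_p)=\phi(1-p)\sim p^2/2$ and $T_a(\beta_p)=\beta_{ap}$. This settles the first two quantities. For every $\lambda\ge0$,
\[
\sum\beta_p\frac{\pi_\lambda}{\pi_p}=e^{p-\lambda}(1+\lambda-p)\le1 .
\]
Integrating in $\lambda$ and using Jensen's inequality, we get $\sum\beta_p\log(\pi_Q/\pi_p)\le0$. So the third quantity equals the second.

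By \eqref{eq:varR} and \eqref{eq:pyth}, the fourth quantity is
\[
\min_{0\le q\le1}\big\{\kappa H(\beta_q|\beta_p)+\phi(1-q)\big\}\le\phi(1-p)\le p^2 .
\]
Since $H(\beta_q|\beta_p)\ge p\,\phi(q/p)$, a minimizer satisfies $\phi(q/p)\le p/\kappa$, and so $q/p\to1$. The minimum lies between $\phi(1-q)$ and $\phi(1-p)$, so it is asymptotic to $p^2/2$. The last quantity is handled by the case $\alpha=1/2$ and \eqref{eq:hell}.

(2) The bound on the deficit is \eqref{eq:converse}, with $\Lambda$ uniform on $\{0,L\}$ and $\mu_\Lambda=\pi_\Lambda$. By subadditivity of $x\mapsto x^\alpha$,
\[
\sum\sigma_L^\alpha\pi_\lambda^{1-\alpha}\le2^{-\alpha}\Big(e^{-(1-\alpha)\lambda}+e^{L^\alpha\lambda^{1-\alpha}-\alpha L-(1-\alpha)\lambda}\Big).
\]
Both exponentials are at most $1$. As $L\to\infty$, the first tends to $0$ uniformly in $\lambda\ge\sqrt L$, and the second does so uniformly in $\lambda\le\sqrt L$. This gives the bound on $R_\alpha$. Since $\cD(\sigma_L)\ge\inf_\lambda R_\alpha(\sigma_L|\pi_\lambda)$ for every $\alpha<1$, it follows that $\cD(\sigma_L)\to\infty$.
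\end{proof}

\begin{proof}[Proof of the optimality assertions]
By Lemma \ref{lem:examples}(1), no constant larger than $a(1-a)$ is possible in \eqref{eq:renyi}, \eqref{eq:local} or \eqref{eq:cox}. The same applies to Theorem \ref{thm:laplace} with $K=1$, whose hypothesis $\beta_p$ satisfies. By Lemma \ref{lem:examples}(2), the constant in \eqref{eq:renyi} is also at most $(1-a)/\kappa$. This completes the proofs of Theorems \ref{thm:stability} and \ref{thm:laplace}.

For Theorem \ref{thm:mixture}, let $c_1,c_2$ be finite constants. Suppose that every $X$ on $\N$ with finite relative entropy admits a $\Lambda$ with $\cI(\Lambda;X)\le c_1\delta_a(X)$ and $\E H(\mu_\Lambda|\pi_\Lambda)\le c_2\delta_a(X)$. As in \eqref{eq:average}, we get $\inf_\lambda R_\alpha(X|\pi_\lambda)\le(\kappa c_1+c_2)\delta_a(X)$. The two examples then give
\[
\kappa c_1+c_2\ge\max\Big\{\frac1{a(1-a)},\frac\kappa{1-a}\Big\},\qquad\forall\kappa>0 .
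\]
Letting $\kappa\to0$ yields $c_2\ge\frac1{a(1-a)}$, and letting $\kappa\to\infty$ yields $c_1\ge\frac1{1-a}$.
\end{proof}

\begin{remark}
If $\delta_a(X)=0$ for one $a\in(0,1)$, then \eqref{eq:mixture} gives $\mu=\mu_\Lambda=\pi_\Lambda$ almost surely. Among laws of finite relative entropy, the $\pi_\lambda$ are therefore the only equality cases. For $d=1$ and positive densities, this was proved in \cite[Subsection 3.4]{K}.
\end{remark}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first lemma says that a mixture of nearby Poisson measures is much closer to the Poisson family than its diameter suggests.

\begin{lemma}
\label{lem:flat}
There is an absolute constant $C_0$ with the following property. Let $0<r\le1$, and let $Q$ be a probability measure carried by a subset of $[0,\infty)^d$ in which any two points satisfy $|\sqrt\lambda-\sqrt{\lambda'}|\le r$. If $b$ is the mean of $Q$, then $\dH^2(\pi_Q,\pi_b)\le C_0r^3$.
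\end{lemma}

\begin{proof}
We may discard the coordinates with $b_j=0$. Fix $\lambda$ in the given set. The function $\lambda'\mapsto|\sqrt\lambda-\sqrt{\lambda'}|^2$ is convex, so $|\sqrt\lambda-\sqrt b|\le r$. Write $\lambda=u+v$, where $u_j=\min\{\lambda_j,4b_j\}$. Then $|\sqrt u-\sqrt b|\le r$ and $\sqrt{u_j}+\sqrt{b_j}\le3\sqrt{b_j}$. Moreover, $\sqrt{\lambda_j}\le2(\sqrt{\lambda_j}-\sqrt{b_j})$ whenever $v_j>0$. Hence
\[
s:=\sum_j\frac{(u_j-b_j)^2}{b_j}\le9r^2,\qquad\sum_jv_j\le4r^2 .
\]
For $w\in\R^d$ and $\sigma\in\ell^1(\N^d)$, extended by zero outside $\N^d$, put
\[
A_w\sigma(x):=\sum_jw_j\big(\sigma(x-e_j)-\sigma(x)\big).
\]

We treat $v$ in $\ell^1$. The operator $A_v$ has norm at most $8r^2$, and $\partial_t\pi_{u+tv}=A_v\pi_{u+tv}$. Taylor's formula gives $\|\pi_\lambda-\pi_u-A_v\pi_u\|_1\le32r^4$. By Cauchy--Schwarz and \eqref{eq:hell}, $\|\pi_u-\pi_b\|_1\le2\dH(\pi_u,\pi_b)\le2r$. Therefore
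\[
\|\pi_\lambda-\pi_u-A_v\pi_b\|_1\le32r^4+16r^3\le48r^3 .
\]

We treat $u$ in $L^2(\pi_b)$. Let $F:=\pi_u/\pi_b$ and
\[
\psi(x):=\frac{A_{u-b}\pi_b(x)}{\pi_b(x)}=\sum_j(u_j-b_j)\Big(\frac{x_j}{b_j}-1\Big).
\]
Under $\pi_b$ we have $\E F=1$, $\E\psi=0$, $\E F^2=e^s$ and $\E F\psi=\E\psi^2=s$. Hence
\[
\|F-1-\psi\|^2_{L^2(\pi_b)}=e^s-1-s\le e^9r^4 .
\]

Together, the two estimates give $\pi_\lambda=A_{\lambda-b}\pi_b+(1+g_1+g_2)\pi_b$, where $\|g_1\|_{L^1(\pi_b)}\le48r^3$ and $\|g_2\|^2_{L^2(\pi_b)}\le e^9r^4$. The linear term vanishes when we integrate against $Q$. So $\pi_Q=(1+\bar g_1+\bar g_2)\pi_b$, where the averages $\bar g_1,\bar g_2$ obey the same norm bounds. For real $x,y$ with $x+y\ge-1$,
\[
\big(\sqrt{1+x+y}-1\big)^2\le\min\{|x+y|,(x+y)^2\}\le2|x|+4y^2 .
\]
Thus $\dH^2(\pi_Q,\pi_b)\le96r^3+4e^9r^4$.
\end{proof}

The second lemma bounds $\cD(X)$ from below. The use of the second Poisson--Charlier polynomial as a test function is due to Harremo\"es, Johnson and Kontoyiannis \cite{HJK2}.

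\begin{lemma}
\label{lem:moments}
Let $X$ take values in $\N$, with mean $m$ and a positive ultra log-concave density with respect to $\pi_T$. Then
\[
1-\frac{\Var(X)}m\ge\frac m{2(m+1)}
\qquad\text{and}\qquad
\cD(X)\ge\frac1{20}\Big(\frac m{m+1}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Put $y:=1-\Var(X)/m<1$, so that $\E t_X=\E X^2=m(m+1-y)$, with $t_k$ as in \eqref{eq:t}. Since $(t_k)$ is nonincreasing, Chebyshev's association inequality gives
\[
m=\E\frac{t_X}{X+1}\ge\E X^2\,\E\frac1{X+1},\qquad
\E X^3=\E\big[(X+1)t_X\big]\le(m+1)\E X^2 .
\]
Expanding the squares, we deduce
\begin{gather*}
\E\frac{(X-m)^2}{X+1}=(m+1)^2\,\E\frac1{X+1}-(m+1)\le\frac{(m+1)y}{m+1-y},\\
\E\big[(X-m)^2(X+1)\big]\le m\big(2(1-y)+my\big).
\end{gather*}
The first line shows that $y\ge0$. By Cauchy--Schwarz, the product of the two left-hand sides is at least $\Var(X)^2=m^2(1-y)^2$. Hence
\[
m\le\frac{(m+1)y}{m+1-y}\bigg(\frac2{1-y}+\frac{my}{(1-y)^2}\bigg).
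\]
The right-hand side increases with $y\in[0,1)$. At $y_0:=\frac m{2(m+1)}$ it equals
\[
m\cdot\frac{2m^4+8m^3+18m^2+20m+8}{2m^4+11m^3+22m^2+20m+8}<m .
\]
Therefore $y\ge y_0$.

Now let $g(k):=\big(k-(k-m)^2\big)/(2m)$. Under $\pi_m$, this function has mean $0$ and variance $1/2$. Also $g\le1$ on $\N$, because $2m(1-g(k))=(k-1-m)^2+k-1\ge0$. For $s\ge0$ we have Bennett's bound $e^{sg}\le1+sg+(e^s-1-s)g^2$. It gives
\[
\log\int e^{sg}\,\dd\pi_m\le\tfrac12(e^s-1-s).
\]
Since $\E g(X)=y/2\ge y_0/2$, inequality \eqref{eq:DV} with $s=\log(1+y_0)$ yields $\cD(X)\ge\frac12\phi(1+y_0)$. Finally $y_0\le1/2$, so \eqref{eq:phi} gives $\phi(1+y_0)\ge4\phi(3/2)\,y_0^2\ge\frac25y_0^2$. Thus $\cD(X)\ge y_0^2/5$, as claimed.
\end{proof}

\end{document}
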